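\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\ci}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\nci}{\mathrel{\not\!\perp\!\!\!\perp}}
\newcommand{\und}{\mathrel{\text{---}}}
\newcommand{\ulink}{\mathrel{=\!=}}
\newcommand{\Ant}{\operatorname{Ant}}
\newcommand{\pa}{\operatorname{pa}}
\newcommand{\odds}{\operatorname{odds}}
\newcommand{\pcase}[1]{\medskip\noindent\emph{Case #1:}\ }
\newcommand{\pstep}[2]{\medskip\noindent\emph{Step #1: #2}\ }

\title{Perfect distributions for mixed graphs:\\ two states do not suffice, but sixteen do}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many states the variables of a distribution must have if its conditional independencies are to be exactly the separations of a given mixed graph. We show that two states suffice for every essentially separable graph, the family recently introduced by Meek and Sadeghi. We then show that this does not extend to all mixed graphs: there is a simple graph on 36 vertices, with directed and undirected edges, for which no binary distribution is perfect, even if zero probabilities are allowed. For a related graph on 24 vertices, every strictly positive binary Markov distribution makes two adjacent variables independent given a single other variable. Finally, we show that the obstruction does not grow with the graph. The independence model of any mixed graph is obtained from that of an acyclic graph by grouping the vertices in fours, and hence sixteen states always suffice.
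\end{abstract}

\section{Introduction}

A graphical model requires every separation in a graph to hold as a conditional independence in a distribution. To learn the graph from independence tests one also needs some form of the converse. A distribution is \emph{perfect}, or faithful, with respect to a graph if its independencies and the separations of the graph coincide. Assuming that the data come from such a distribution makes sense only if one exists on the state space of the data.

For the classical families of graphs the state space is no obstacle. Early constructions for directed acyclic graphs \cite{GeigerPearl} and chain graphs \cite{StudenyBouckaert} take a product of many distributions, one for each required dependence, so that the number of states grows with the graph. Meek \cite{Meek} and Pe\~na \cite{Pena} later showed, for these two families respectively, that almost all parameter values give a perfect distribution on any prescribed finite state space. In particular, binary variables suffice.

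Meek and Sadeghi \cite{MS} consider mixed graphs with directed, undirected and bidirected edges, with no restriction on cycles. They isolate the essentially separable graphs and give an algorithm that identifies the equivalence class of such a graph when the tests it performs agree with the graph. In support of this assumption they note that essentially separable graphs have perfect distributions. They also propose extending identification to all mixed graphs, and express the hope that the results of Meek and Pe\~na carry over to richer families of graphs and distributions \cite[Sections 11.1 and 11.3]{MS}. We show that for binary variables the existence of perfect distributions extends to all essentially separable graphs but not to all mixed graphs.

Our main result is an example. We construct a graph on 36 vertices that has no perfect binary distribution. It consists of eight sources and two undirected components, each containing a parent of the other, and it is a reciprocal graph in the sense of Koster \cite{Koster}. The result assumes no positivity, factorization or system of structural equations. To our knowledge, no mixed graph was previously known to lack a perfect binary distribution. For a smaller variant of the graph, no strictly positive binary Markov distribution is even adjacency faithful.

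We complement the example with two upper bounds. First, every essentially separable graph has a strictly positive perfect binary distribution. Second, every mixed graph has a strictly positive perfect distribution with sixteen states per variable, whatever its size and however its cycles overlap. The second bound follows from the first and from a representation of arbitrary mixed graphs by acyclic graphs with four times as many vertices. Thus the number of states needed to serve all mixed graphs is an absolute constant between three and sixteen. All proofs are in the appendices.

\section{Preliminaries}

In this section we fix terminology, which follows \cite{MS}, and state the form of the separation criterion used in the proofs.

\subsection{Mixed graphs and walks}

A \emph{mixed graph} $G$ has a finite vertex set $V$ and edges of the forms $u\und v$, $u\to v$ and $u\leftrightarrow v$ between distinct vertices. Two vertices may be joined by several edges, and the graph is \emph{simple} if this never happens. A \emph{walk} may repeat vertices and edges. Its \emph{sections} are its maximal undirected subwalks, which may be single vertices. A section is a \emph{collider section} if it is preceded and followed by edges with arrowheads at the section. The first and last sections are therefore non-collider sections.

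A walk is \emph{anterior} if each of its edges is undirected or is directed forwards. We write $\Ant(S)$ for the set of vertices with an anterior walk, possibly of length zero, to a vertex of $S$. A set $A$ is \emph{anterior} if $\Ant(A)=A$. A graph is \emph{acyclic} if no closed anterior walk contains a directed edge.

A \emph{component} of $G$ is a connected component of the graph formed by its undirected edges, and a \emph{block} is a union of components. Every anterior set is a block. The \emph{districts} of a block $F$ are the connected components of the graph formed by the undirected and bidirected edges within $F$. We write $\pa(F)$ for the set of tails of directed edges whose head is in $F$, and we put
\[
Q(F)=\pa(F)\cup\{\text{endpoints of bidirected edges with both endpoints in }F\}.
\]

\subsection{Vertex separation and moral graphs}

Juxtaposition denotes union. A walk is \emph{connecting} given $C$ if all its collider sections meet $C$ and none of its other sections do. For disjoint sets $X,Y,C$ we write $X\ci_G Y\mid C$ if no walk between a vertex of $X$ and a vertex of $Y$ is connecting given $C$. Two graphs are \emph{separation equivalent} if they have the same separations. A graph is \emph{separable} if any two non-adjacent vertices are separated by some set, and \emph{essentially separable} if it is separation equivalent to a separable graph. We use one result of \cite{MS}, their Theorem 5.1: a graph is essentially separable exactly when it is separation equivalent to an acyclic graph.

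A \emph{collider walk} is either a single edge or a walk $v_0,\dots,v_m$ with $m\ge2$ whose first edge has an arrowhead at $v_1$, whose last edge has an arrowhead at $v_{m-1}$, and whose other edges are undirected or bidirected. For an anterior set $A$, the \emph{moral graph} $M(A)$ is the undirected graph on $A$ in which distinct vertices are adjacent if a collider walk within $A$ joins them. The interior of a collider walk lies in a single district. Hence distinct $u,v\in A$ are adjacent in $M(A)$ if and only if
\begin{equation}\label{eq:moral}
\text{a directed or undirected edge joins them, or } u,v\in Q(D)\text{ for a district $D$ of $A$.}
\end{equation}
The following criterion is standard for several subfamilies \cite{Frydenberg,Koster,Richardson} and is close to the open-walk criterion of \cite{MS}. We include a proof for completeness.

\begin{proposition}\label{prop:moral}
Let $i,j$ be distinct vertices outside $C$. Then $i\ci_G j\mid C$ if and only if every path between $i$ and $j$ in $M(\Ant(Cij))$ meets $C$.
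\end{proposition}

The graph $M(A)$ grows with $A$. Thus every separation in any moral graph $M(A)$ is a separation in $G$.

\subsection{Markov and perfect distributions}

Let $P$ be a distribution, with mass function $p$, of finitely valued variables indexed by $V$. We write $X\ci_P Y\mid C$ for conditional independence. We call $P$ \emph{Markov} with respect to $G$ if every separation in $G$ is an independence in $P$, and \emph{perfect} if the converse also holds. Separation is a semi-graphoid \cite[Theorem 1]{LS}, as is conditional independence, and inclusion between semi-graphoids is determined by the statements in which $X$ and $Y$ are singletons \cite{Studeny}. It is therefore enough to check both properties on such statements.

The \emph{state number} $q(G)$ is the least $q\ge 2$ for which $G$ has a perfect distribution in which every variable takes at most $q$ values. It depends only on the separation equivalence class of $G$. A state can be split at random without changing any independence, so a perfect distribution on one state space gives one on every larger state space.

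\section{Perfect distributions for essentially separable graphs}\label{sec:acyclic}

In this section we show that essentially separable graphs have the smallest possible state number.

\begin{theorem}\label{thm:binary}
Every acyclic mixed graph, and hence every essentially separable graph, has a strictly positive perfect binary distribution.
\end{theorem}

For graphs without bidirected edges this follows from Pe\~na's theorem \cite{Pena}. One cannot reduce to that case by replacing each bidirected edge with a latent common parent. For example, in the graph $i\to u\und v\leftrightarrow j$ the vertices $i$ and $v$ are separated by $u$. If the bidirected edge is replaced with $v\leftarrow l\to j$, then the walk $i\to u\und v\leftarrow l\to v$ is connecting given $u$.

We instead multiply a chain graph distribution by a correction for the bidirected edges. The correction is a sum over bidirected-connected sets, an idea taken from the M\"obius parametrizations of \cite{DrtonRichardson,EvansRichardson}. We then show that a generic member of the resulting family is perfect. As in \cite{Meek,Sadeghi}, weak transitivity is a main tool.

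\section{A graph with no perfect binary distribution}\label{sec:example}

In this section we show that Theorem~\ref{thm:binary} does not extend to all mixed graphs.

For $k\in\{1,2\}$ we define a graph $L_k$. It has twelve \emph{principal} vertices: the sources $A=\{a_1,\dots,a_4\}$ and $B=\{b_1,\dots,b_4\}$, and the vertices $u,c,w,d$. They are joined by twelve \emph{links}, each with $k$ \emph{relay} vertices of its own. A directed link $y\Rightarrow z$ consists of the edges $y\to r\und z$ for each of its relays $r$. An undirected link $y\ulink z$ consists of the edges $y\und r\und z$ for each of its relays $r$. The links, shown in Figure~\ref{fig:L}, are
\begin{gather*}
a_1\Rightarrow u,\quad a_2\Rightarrow u,\quad d\Rightarrow u,\quad u\ulink c,\quad a_3\Rightarrow c,\quad a_4\Rightarrow c,\\
b_1\Rightarrow w,\quad b_2\Rightarrow w,\quad c\Rightarrow w,\quad w\ulink d,\quad b_3\Rightarrow d,\quad b_4\Rightarrow d.
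\end{gather*}
Both graphs are simple. The graph $L_1$ has 24 vertices and $L_2$ has 36.

\begin{figure}[htbp]
\centering
\begin{tikzpicture}[>=stealth]
\node (u) at (0,1.5) {$u$};   \node (c) at (3.2,1.5) {$c$};
\node (d) at (0,0) {$d$};     \node (w) at (3.2,0) {$w$};
\node (a1) at (-0.8,2.7) {$a_1$};  \node (a2) at (0.8,2.7) {$a_2$};
\node (a3) at (2.4,2.7) {$a_3$};   \node (a4) at (4,2.7) {$a_4$};
\node (b1) at (4,-1.2) {$b_1$};    \node (b2) at (2.4,-1.2) {$b_2$};
\node (b3) at (0.8,-1.2) {$b_3$};  \node (b4) at (-0.8,-1.2) {$b_4$};
\foreach \x/\y in {a1/u,a2/u,d/u,a3/c,a4/c,b1/w,b2/w,c/w,b3/d,b4/d}
  \draw[double,->] (\x) -- (\y);
\draw[double] (u) -- (c);  \draw[double] (w) -- (d);
\end{tikzpicture}
\caption{The links of $L_k$. Each link stands for $k$ paths of length two.}
\label{fig:L}
\end{figure}

\begin{theorem}\label{thm:main}
No binary distribution is perfect with respect to $L_2$. That is, $q(L_2)\ge3$.
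\end{theorem}

We outline the argument. The graph satisfies both $A\ci B$ and $A\ci B\mid cd$. The pair $(c,d)$ has only four values, and this forces one of the two families of conditional distributions $p(c,d\mid a)$ and $p(c,d\mid b)$ to lie on a line. Suppose it is the first. The sources $a_3,a_4$ rescale the odds of $c$ without changing the odds ratio between $c$ and $d$. The sources $a_1,a_2$ bias $u$, and because $u$ is binary they necessarily change that odds ratio. A line cannot accommodate both effects.

Distributions with zeros need not factorize \cite{Moussouris}, and the second relay on each link serves to control them. For strictly positive distributions one relay is enough, and we can say where perfectness fails.

\begin{theorem}\label{thm:adjacent}
Let $P$ be a strictly positive binary distribution that is Markov with respect to $L_1$. Then some relay is independent of one of its two neighbors given the other.
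\end{theorem}

\section{Representing mixed graphs by acyclic graphs}\label{sec:lift}

In this section we show that no construction can force the state number to grow with the graph.

A \emph{strong component} of $G$ is a maximal set of vertices that are all anterior to one another. Choose a root $o_K$ in each strong component $K$. For $v\in K$, let $\ell(v)$ be the least number of directed edges on an anterior walk from $v$ to $o_K$. The graph $\widetilde G$ has four copies $v^1,\dots,v^4$ of each vertex $v$, and the following edges.
\begin{enumerate}
\item For each edge $u\und v$, the edges $u^2\und v^2$ and $u^3\und v^3$.
\item For each edge $u\leftrightarrow v$, the edge $u^2\leftrightarrow v^2$.
\item For each edge $u\to v$, the edges $u^1\to v^2$, $u^1\to v^3$ and $u^2\to v^3$. If $u$ and $v$ are in different strong components we add $u^4\to v^3$. If they are in the same strong component and $\ell(v)<\ell(u)$ we add $u^3\to v^3$.
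\item For each strong component $K$, the edge $o_K^3\to o_K^4$, and the edge $u^4\und v^4$ whenever $u,v\in K$ are joined by a directed or undirected edge.
\end{enumerate}
For $S\subseteq V$, we write $S^t$ for the set of $t$-th copies of its vertices and $\widetilde S$ for the set of all their copies.

\begin{theorem}\label{thm:lift}
For every mixed graph $G$, the graph $\widetilde G$ is acyclic, and for all distinct $i,j$ outside $C$,
\[
i\ci_G j\mid C\quad\text{if and only if}\quad \widetilde{\{i\}}\ci_{\widetilde G}\widetilde{\{j\}}\mid\widetilde C .
\]
\end{theorem}

The first two layers of $\widetilde G$ form a copy of $G$ in which every directed edge has been detached from its tail. The colliders $u^1\to v^3\leftarrow u^2$ reattach the edges in the moral graph. To make these colliders anterior to the right vertices, the third layer leads to the root of each strong component and the fourth layer leads back out.

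Applying Theorem~\ref{thm:binary} to $\widetilde G$ and treating the four copies of a vertex as one variable gives the following corollary.

\begin{corollary}\label{cor:sixteen}
Every mixed graph has a strictly positive perfect distribution with sixteen states per variable. Consequently $3\le\max_G q(G)\le16$, where the maximum is over all mixed graphs.
\end{corollary}

\section{Discussion}

In this section we relate the results to structure identification and to earlier work on feedback.

\subsection{Assumptions for identification}

Faithfulness is usually justified by showing that perfect distributions are typical, either in measure \cite{Meek,Pena} or topologically \cite{BFM}. Theorem~\ref{thm:main} excludes any such result for binary variables and all mixed graphs, whatever parametrization, prior or topology is used.

Identification can rest on weaker assumptions, such as adjacency faithfulness \cite{RSZ} or its bounded version in \cite[Section 11.4]{MS}. By Theorem~\ref{thm:adjacent}, adjacency faithfulness for $L_1$ fails in every strictly positive binary Markov distribution, and it fails for a conditioning set of size one. An algorithm that removes an edge whenever its endpoints are independent given one variable must therefore remove a true edge of $L_1$, even with exact tests.

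\subsection{Discrete models with feedback}

Earlier counterexamples for cyclic graphs concern the soundness of separation. They exhibit systems of structural equations whose solutions are not Markov \cite{Spirtes,Neal,FGV}. Our example borrows its shape from that of Spirtes \cite{Spirtes}, in which two independent sources multiply the coefficients of a feedback loop. There the multiplication is a choice of equations, and linear equations avoid it. In $L_2$ a similar effect is forced on every binary distribution with the required dependences.

The collapsed graphs of \cite{Spirtes} and the acyclifications of \cite{ForreMooij} also associate an acyclic graph with a cyclic one. They keep the vertex set and in general lose separations. The graph $\widetilde G$ enlarges the vertex set and preserves the separations exactly.

\subsection{The largest state number}

We have not determined $\max_G q(G)$. In particular, we do not know whether every mixed graph has a perfect ternary distribution. We also do not claim that $L_2$ is the smallest graph without a perfect binary distribution.

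\appendix

\section{Proofs related to moral graphs}

\begin{lemma}\label{lem:walk}
From every vertex of a walk there is an anterior walk, using only edges of the given walk, to one of its endpoints or collider sections.
\end{lemma}

\begin{proof}
An internal non-collider section has a directed edge leaving it on at least one side. Follow that edge and continue in the same direction. Each later section is entered through an arrowhead, so it is a collider section, contains an endpoint, or is left by another edge directed forwards.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:moral}]
Let $S=Cij$ and $A=\Ant(S)$. A connecting walk between $i$ and $j$ lies in $A$ by Lemma~\ref{lem:walk}. Cut it at every vertex of every non-collider section. The cut points are outside $C$ and the pieces are collider walks. Hence $M(A)$ has a path between $i$ and $j$ that avoids $C$.

Conversely, take such a path and replace each of its edges by a collider walk in $A$. Every section of the resulting walk is either a collider section of one of the pieces or consists of vertices of the path. So there is a walk in $A$ from $i$ to $j$ whose non-collider sections avoid $C$. Among all such walks choose one with the fewest collider sections that avoid $C$.

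Suppose it has a collider section that avoids $C$. Let $v$ be on that section, and let $\gamma$ be a shortest anterior walk from $v$ to $S$. If $\gamma$ ends in $C$, insert $\gamma$ and its reverse at $v$. The section at which the new walk turns around is a collider section that meets $C$, and the other new or altered sections are non-collider sections that avoid $C$. If $\gamma$ ends at $j$, replace the part of the walk after $v$ by $\gamma$. All new or altered sections are then non-collider sections that avoid $C$. The case in which $\gamma$ ends at $i$ is symmetric. Each case contradicts the choice of the walk, which is therefore connecting.
\end{proof}

\section{Proofs related to essentially separable graphs}

In this section we prove Theorem~\ref{thm:binary}. Throughout, $H$ is an acyclic graph and the variables take the values $\pm1$. Since we shall contract undirected edges, we allow $H$ to have parallel edges of the same type and bidirected loops. Statement \eqref{eq:moral} and the proofs in Appendix A apply to such graphs without change.

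\subsection{A family of Markov distributions}

Give each directed or undirected edge $e$ a positive function $\psi_e$ of the variables at its endpoints. For a component $U$, let
\[
\kappa_U(x)=\frac{1}{Z_U(x_{\pa(U)})}\prod_e\psi_e(x),\qquad E_Uf=\sum_{x_U}\kappa_Uf .
\]
The product is over the undirected edges in $U$ and the directed edges with head in $U$, and $Z_U$ is chosen so that $E_U1=1$. Acyclicity ensures that $\pa(U)$ is disjoint from $U$.

A component $U$ of a block $F$ is \emph{terminal} in $F$ if no directed edge goes from $U$ to $F$. In that case $U$ is disjoint from $Q(F')$ for every block $F'\subseteq F\setminus U$. The operators $E_U$ for the terminal components of $F$ are commuting projections. They preserve the space of functions of $x_{Q(F)}$, because $\pa(U)\subseteq Q(F)$.

A \emph{correction} is a system of real functions $R_F$, one for each block $F$, with the following properties.
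\begin{itemize}
\item[(R1)] $R_\emptyset=1$, and $R_F$ is a function of $x_{Q(F)}$.
\item[(R2)] $R_{F\cup F'}=R_FR_{F'}$ if $F$ and $F'$ are disjoint and no bidirected edge joins them.
\item[(R3)] $E_UR_F=R_{F\setminus U}$ if $U$ is terminal in $F$.
\end{itemize}
Let $\mathcal F(H)$ be the set of all functions $p=R_V\prod_U\kappa_U$ obtained in this way. We do not require them to be positive.

To parametrize $\mathcal F(H)$, define $\phi_F$ by $R_F=\sum_{F'\subseteq F}\phi_{F'}$, where the sum is over blocks. By M\"obius inversion, (R1) and (R2) hold for $R$ exactly when they hold for $\phi$. Pairing each block that contains $U$ with the block obtained by removing $U$ shows that (R3) is then equivalent to $E_U\phi_F=0$ for all $U$ terminal in $F$. The corrections are therefore obtained as follows. For each block $D$ with a single district, choose any function $f_D$ of $x_{Q(D)}$ and put
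\begin{equation}\label{eq:phi}
\phi_D=\prod_{U\text{ terminal in }D}(1-E_U)\,f_D .
\end{equation}
For any other block $F$, let $\phi_F$ be the product of $\phi_D$ over the districts $D$ of $F$.

The entries of $p$ are thus rational functions of the parameters $(\psi,f)$, with no poles for $\psi>0$. Let $\Theta_+$ be the set of parameters for which all $R_F$ are positive. It is open, and it is non-empty because $f=0$ gives $R_F=1$.

\begin{lemma}\label{lem:markov}
For parameters in $\Theta_+$, the function $p$ is the mass function of a strictly positive distribution $P$, and $i\ci_H j\mid C$ implies $i\ci_P j\mid C$.
\end{lemma}

\begin{proof}
Let $A$ be anterior. By acyclicity we can pass from $V$ to $A$ by removing one terminal component at a time. By (R3), the margin of $p$ on $A$ is $R_A\prod_{U\subseteq A}\kappa_U$. Taking $A=\emptyset$ shows that $p$ has total mass one. By (R1) and (R2), the margin on $A$ is a product of functions $\psi_e$ and of functions of $x_{Q(D)}$ for districts $D$ of $A$. By \eqref{eq:moral} it factorizes over complete sets of $M(A)$, so every separation in $M(A)$ is an independence. Now apply Proposition~\ref{prop:moral}.
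\end{proof}

\subsection{Independencies that hold throughout the family}

Let $\Delta_{ij}(x_C)$ be the determinant of the $2\times2$ marginal table $p(x_i,x_j,x_C)$ with $x_C$ fixed. We say that $(i,j\mid C)$ \emph{vanishes} on $H$ if $\Delta_{ij}(x_C)=0$ for all $x_C$ and all $p\in\mathcal F(H)$. Since the determinants are rational in the parameters, it is enough to check this on $\Theta_+$. Since $\mathcal F(H)$ is invariant under changing the sign of any variable, it is also enough to check it for one value of $x_C$.

\begin{lemma}\label{lem:operations}
Suppose that $(i,j\mid C)$ vanishes on $H$.
\begin{enumerate}
\item[(i)] It vanishes on $H-e$ for every edge $e$.
\item[(ii)] If $v\und s$ with $v\notin Cij$ and $s\in Cij$, then it vanishes on the acyclic graph $H'$ obtained by deleting the undirected edges between $v$ and $s$ and merging $v$ into $s$.
\item[(iii)] If $v\to s$ with $v\notin Cij$ and $s\in C$, then $(i,j\mid Cv)$ vanishes on $H$.
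\item[(iv)] If $v\notin Cij$ and $i\ci_H j\mid Cv$, then $(i,v\mid Cj)$ or $(v,j\mid Ci)$ vanishes on $H$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We show that $\mathcal F(H-e)\subseteq\mathcal F(H)$. Put $\psi_e=1$ if $e$ is not bidirected, and restrict a given correction for $H-e$ to the blocks of $H$. Properties (R1) and (R2) are inherited. A component $U$ that is terminal in $F$ in $H$ either remains a terminal component in $H-e$ or splits into two terminal components $U_1,U_2$. In the second case $\kappa_U=\kappa_{U_1}\kappa_{U_2}$ and $E_U=E_{U_1}E_{U_2}$. So (R3) is also inherited.

(ii) The components, blocks, districts and terminal components of $H$ and $H'$ correspond, and each set $Q(D)$ of $H$ maps onto its counterpart in $H'$. Take any parameters for $H'$ and use them for $H$. In $f_D$, read the merged variable from whichever of $v,s$ belongs to $Q(D)$, choosing $s$ if both do. On one deleted edge put $\psi_e=1$ if $x_v=x_s$ and $\psi_e=\varepsilon$ otherwise, and on any others put $\psi_e=1$.

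All normalizing constants remain positive at $\varepsilon=0$, so $p$ has a limit as $\varepsilon\to0$. The limit is zero where $x_v\ne x_s$. Where $x_v=x_s$, the limiting kernels and the functions \eqref{eq:phi} agree with those for $H'$. So the margin on $Cij$ converges to the margin for $H'$, whose determinants must be zero.

(iii) Fix parameters, a value $x_C^*$ and a value $\alpha$ of $x_v$. Let $e$ be the edge $v\to s$ and let $U$ be the component of $s$. Multiply the entry $\psi_e(-\alpha,x_s^*)$ by $\varepsilon$. This changes only $\kappa_U$, and only where $x_v=-\alpha$. If $E_U$ occurs in \eqref{eq:phi}, then the component of $v$ is not terminal in $D$, so no operator in \eqref{eq:phi} averages over $x_v$. Hence $p$ is unchanged where $x_v=\alpha$.

Where $x_v=-\alpha$ and $x_s=x_s^*$, the factor $\kappa_U$ tends to zero with $\varepsilon$, and all other factors stay bounded. So the table $p(x_i,x_j,x^*_C)$ tends to the original table $p(x_i,x_j,x^*_C,x_v=\alpha)$, which is therefore singular.

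(iv) On $\Theta_+$, Lemma~\ref{lem:markov} gives
\[
p(x_i,x_j,x_C)=\sum_{x_v}\frac{p(x_i,x_v,x_C)\,p(x_v,x_j,x_C)}{p(x_v,x_C)} .
\]
The right side is a product of $2\times2$ matrices. Taking determinants gives $\Delta_{iv}(x_C)\Delta_{vj}(x_C)=0$ on $\Theta_+$, so one of these two rational functions is zero. If it is the first, then $i\ci_P v\mid C$ throughout $\Theta_+$. Together with $i\ci_P j\mid Cv$, contraction and weak union give $i\ci_P v\mid Cj$. The other case is symmetric.
\end{proof}

\begin{lemma}\label{lem:base}
If $Cij$ is anterior and $i,j$ are adjacent in $M(Cij)$, then $(i,j\mid C)$ does not vanish.
\end{lemma}

\begin{proof}
Unless stated otherwise, take $\psi_e=1$ and $f_D=0$. To \emph{couple} an edge between $y$ and $z$ is to give it the function $1+x_yx_z/2$. By \eqref{eq:moral} there are three cases.

\pcase{1} A directed or undirected edge joins $i$ and $j$. Couple it. Then $p\propto1+x_ix_j/2$.

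\pcase{2} $i,j\in Q(D)$ for a district $D$ that contains a bidirected edge. Then every component of $D$ meets $Q(D)$. Take $f_D=\frac12\prod_{v\in Q(D)}x_v$. Then $\phi_D=f_D$ and $p\propto1+f_D$.

\pcase{3} $i,j\in Q(D)$ for a district $D$ with no bidirected edge. Then there is a path $i\to u_1\und\cdots\und u_m\leftarrow j$ with $m\ge1$. Couple its edges. Then $p\propto\prod_e\psi_e/(1+2^{-m-1}x_ix_j)$, and no $\psi_e$ involves both $x_i$ and $x_j$.

\medskip
In each case $p$ depends only on the variables in $Cij$, and $\Delta_{ij}(x_C)\ne0$.
\end{proof}

\begin{lemma}\label{lem:complete}
If $(i,j\mid C)$ vanishes on $H$, then $i\ci_H j\mid C$.
\end{lemma}

\begin{proof}
Suppose not. Choose a counterexample in which $H$ has as few edges as possible and, for this $H$, the set $C$ is as large as possible. Let $S=Cij$ and $A=\Ant(S)$. By Lemma~\ref{lem:operations}(i) and minimality,
\begin{equation}\label{eq:minimal}
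\text{every connecting walk between $i$ and $j$ given $C$ uses every edge of $H$.}
\end{equation}
By Proposition~\ref{prop:moral}, some path between $i$ and $j$ in $M(A)$ avoids $C$. If $A=S$ the path is a single edge, contrary to Lemma~\ref{lem:base}. So there are $v\in A\setminus S$ and $s\in S$ with $v\und s$ or $v\to s$.

We claim that some path $\pi$ between $i$ and $j$ in $M(A)$ avoids $Cv$. Otherwise $i\ci_H j\mid Cv$, and a path that avoids $C$ passes through $v$. Its two parts show that $i\nci_H v\mid Cj$ and $v\nci_H j\mid Ci$. By Lemma~\ref{lem:operations}(iv), one of these is a counterexample with a larger conditioning set. This proves the claim.

\pcase{1} $v\und s$. In the graph $H'$ of Lemma~\ref{lem:operations}(ii), the anterior set of $S$ is $A\setminus\{v\}$, and by \eqref{eq:moral} its moral graph still contains $\pi$. So $H'$ gives a counterexample with fewer edges.

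\pcase{2} $v\to s$ and $s\in C$. By Lemma~\ref{lem:operations}(iii) and the existence of $\pi$, the statement $(i,j\mid Cv)$ is a counterexample with a larger conditioning set.

\pcase{3} $v\to s$ and $s\in\{i,j\}$. Assume that $s=i$, and call this edge $e$. Take a connecting walk from $j$ to $i$, and let $\omega$ be its initial part up to the first visit to $i$.

\pcase{3.1} $\omega$ uses $e$. Then $e$ is its last edge and $\omega$ is itself connecting. By \eqref{eq:minimal}, $e$ is the only edge of $H$ at $i$. So $v$ is the only neighbor of $i$ in $M(A)$, contrary to the existence of $\pi$.

\pcase{3.2} $\omega$ does not use $e$. By \eqref{eq:minimal} it is not connecting, so its last section meets $C$. That section is then part of a collider section of the original walk, and is entered through an arrowhead. Hence $\omega$ followed by $i\leftarrow v\to i$ is connecting. By \eqref{eq:minimal}, every edge of $H-e$ lies on $\omega$. By Lemma~\ref{lem:walk}, every edge of $H-e$ therefore lies within the anterior set of $S$ in $H-e$.

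A directed edge on a collider walk has its tail at an endpoint of that walk. Since $\pi$ avoids $v$, the collider walks that give its edges do not use $e$. So $\pi$ is also a path in the moral graph of the anterior set of $S$ in $H-e$. By Proposition~\ref{prop:moral}, $H-e$ has a connecting walk, contrary to \eqref{eq:minimal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:binary}]
Let $H$ be acyclic. By Lemma~\ref{lem:complete}, each statement $i\nci_H j\mid C$ gives a non-zero rational function $\Delta_{ij}(x_C)$ of the parameters. There are finitely many such statements, so all these functions are non-zero at almost every point of $\Theta_+$. By Lemma~\ref{lem:markov}, any such point gives a strictly positive perfect distribution. The claim for essentially separable graphs follows from \cite[Theorem 5.1]{MS}.
\end{proof}

\section{Proofs related to the graphs $L_1$ and $L_2$}

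In this section we prove Theorems~\ref{thm:main} and~\ref{thm:adjacent}. The variables now take the values $0$ and $1$, and we use the same letter for a vertex and its value. We write $a$ and $b$ for values of the source sets $A$ and $B$.

The graph $L_k$ has two components other than the sources, and their parent sets are $Ad$ and $Bc$. By \eqref{eq:moral}, the moral graph $M=M(V)$ is obtained from $L_k$ by dropping the arrowheads and making $Ad$ and $Bc$ complete. The sources are mutually independent in every Markov distribution. Every other independence used below is a separation in $M$. The anterior set of any vertex other than a source is $V$, so every dependence used below can also be read from $M$.

\subsection{Regular links}

For a $2\times2$ table $T$ write $T^+=T_{00}T_{11}$ and $T^-=T_{01}T_{10}$. Both are multiplicative under the entrywise product $\circ$, and $T$ is singular exactly when $T^+=T^-$.

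Consider a link between $y$ and $z$. A set $Z$ is a \emph{context} for the link if it contains none of $y$, $z$ and the relays of the link, and together with these relays it separates $y$ from $z$ in $M$. The link is \emph{regular} in $P$, with \emph{ratio} $\rho\in(0,\infty)\setminus\{1\}$, if for every context $Z$ and every value $x_Z$ the table $T=p(y,z,x_Z)$ satisfies $T^+=\rho T^-$. Let $\odds(z\mid\cdot)=p(z=1\mid\cdot)/p(z=0\mid\cdot)$, with values in $[0,\infty]$. For a regular link,
\begin{equation}\label{eq:regular}
\odds(z\mid y=1,x_Z)=\rho\cdot\odds(z\mid y=0,x_Z)
\end{equation}
whenever both conditioning events have positive probability. The same holds with $y$ and $z$ interchanged.

\begin{lemma}\label{lem:link}
If a binary distribution $P$ is perfect with respect to $L_2$, then every link is regular in $P$.
\end{lemma}

\begin{proof}
Let the link have ends $y,z$ and relays $r,r'$. Define the tables $K_\alpha=p(r=\alpha\mid y,z)$ and $K'_\beta=p(r'=\beta\mid y,z)$, with the entry $1/2$ wherever $p(y,z)=0$. Each relay is independent of all other variables given $y$ and $z$. So for a context $Z$ and $T=p(y,z,x_Z)$,
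\[
p(y,z,r=\alpha,r'=\beta,x_Z)=T\circ K_\alpha\circ K'_\beta .
\]
This table is singular, because $y\ci_P z\mid Zrr'$.

The set $Z_0=V\setminus\{y,z,r,r'\}$ is a context. Since $y\nci_P z\mid Z_0r'$, one of the tables $S=T\circ K'_\beta$ for this context is nonsingular. Likewise, one of the tables $S'=T'\circ K_\alpha$ is nonsingular, where $T'$ may belong to another value of $Z_0$. The singularity above gives
\begin{equation}\label{eq:S}
S^+K_\alpha^+=S^-K_\alpha^-\quad(\alpha=0,1),\qquad
(S')^+(K'_\beta)^+=(S')^-(K'_\beta)^-\quad(\beta=0,1).
\end{equation}

We first show that $S^+$ and $S^-$ are both positive. Suppose that $S^-=0$, so that $S^+>0$. By \eqref{eq:S}, $K_\alpha^+=0$ for both $\alpha$. Hence $(S')^+=0$ and $(S')^->0$. By \eqref{eq:S} again, $(K'_\beta)^-=0$ for both $\beta$. Every table $p(y,z)\circ K_\alpha\circ K'_\beta$ is then singular, that is, $y\ci_P z\mid rr'$. But deleting the relays of one link leaves $M$ connected, so this contradicts perfectness. The case $S^+=0$ is symmetric.

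Next we show that $K_0$ or $K_1$ has no zero entry. Otherwise \eqref{eq:S} gives $K_\alpha^+=K_\alpha^-=0$ for both $\alpha$. Since $K_0+K_1=1$, each diagonal of $K_1$ then contains one $0$ and one $1$. So $r$ is a function of $y$ alone or of $z$ alone, and is independent of one of its neighbors given the other. This again contradicts perfectness.

By symmetry we may choose $\alpha$ and $\beta$ so that neither $K_\alpha$ nor $K'_\beta$ has a zero entry. Then $T^+=\rho T^-$ in every context, with $\rho=(K_\alpha\circ K'_\beta)^-/(K_\alpha\circ K'_\beta)^+$. Finally, $\rho\ne1$ because $y\nci_P z\mid Z_0$.
\end{proof}

\subsection{The links cannot all be regular}

\begin{lemma}\label{lem:core}
No binary distribution $P$ that is Markov with respect to $L_k$ has all three of the following properties.
\begin{enumerate}
\item[(i)] No principal variable is constant.
\item[(ii)] Every link is regular.
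\item[(iii)] $c\nci_P A\mid d$ and $d\nci_P B\mid c$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that $P$ has these properties. We call values \emph{compatible} if they occur together with positive probability. The sources are independent and not constant, so every $a$ and every $b$ has positive probability. Let $\rho_l$ be the ratio of the link at $a_l$. By relabeling the values of the sources, assume that each $\rho_l>1$. Put
\[
h=\rho_1^{a_1}\rho_2^{a_2},\qquad s=\rho_3^{a_3}\rho_4^{a_4}.
\]
As $a$ varies, each of $h$ and $s$ takes at least three values, and all combinations occur.

\pstep{1}{One family of conditional distributions lies on a line.}
Here we use a classical orthogonality argument for three-way tables; compare \cite{Birch}. Call a value of $(c,d)$ with positive probability a \emph{cell}, and let $m\le4$ be the number of cells. Let $\mathcal A$ be the span of the functions $p(a\mid c,d)-p(a)$ on the cells, and define $\mathcal B$ in the same way. Both are spaces of functions with mean zero, and both are non-zero by (iii). From $A\ci_P B$ and $A\ci_P B\mid cd$ we have
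\[
\sum_{c,d}p(c,d)\,p(a\mid c,d)\,p(b\mid c,d)=p(a)\,p(b).
\]
So $\mathcal A$ and $\mathcal B$ are orthogonal with respect to $p(c,d)$, and $\dim\mathcal A+\dim\mathcal B\le m-1\le3$. By the symmetry of $L_k$, assume that $\dim\mathcal A=1$. If $m<4$, then also $\dim\mathcal B=1$.

By Bayes' rule the distributions $p(c,d\mid a)$ lie on a line. Let $\pi_0$ and $\pi_1$ be the two extreme ones. Then
\begin{equation}\label{eq:line}
p(c,d\mid a)=(1-\lambda_a)\,\pi_0(c,d)+\lambda_a\,\pi_1(c,d),\qquad 0\le\lambda_a\le1 .
\end{equation}

\pstep{2}{The effect of the sources on $u$ and $c$.}
Call a value $\delta$ of $d$ \emph{full} if it is compatible with every $a$. If $\delta$ is not full, then $\pi_0$ or $\pi_1$ gives it probability zero. In that case, by \eqref{eq:line}, $p(c\mid a,d=\delta)$ is the same for all compatible $a$. By (iii), there is a value of $d$ for which $p(c\mid a,d)$ varies with $a$. This value must be full, and we label it $0$.

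Let $z$ be the end of the link at $a_l$, so that $z=u$ for $l\le2$ and $z=c$ for $l\ge3$. The set $Z=Ad\setminus\{a_l\}$ is a context for this link, and $Zz$ separates $a_l$ from the other member of $\{u,c\}$. Suppose that $a'$ is obtained from $a$ by changing $a_l$ from $0$ to $1$, and that both are compatible with $d=\delta$. Then \eqref{eq:regular} and this separation give
\begin{equation}\label{eq:tilt}
p(u,c\mid a',d=\delta)\;\propto\;\rho_l^{\,z}\,p(u,c\mid a,d=\delta)
\end{equation}
as functions of $(u,c)$. For a full value $\delta$, iteration gives
\begin{equation}\label{eq:slice}
p(u,c\mid a,d=\delta)\;\propto\;t_\delta(u,c)\,h^us^c ,
\end{equation}
where $t_\delta$ is the conditional distribution at $a=(0,0,0,0)$. In particular, the support does not depend on $a$. Since $p(c\mid a,d=0)$ varies with $a$, it is not concentrated on one value. Hence every triple $(a,c,d=0)$ has positive probability.

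\pstep{3}{The odds of $u$.}
Let $\eta$ and $\xi$ be the ratios of the links $u\ulink c$ and $d\Rightarrow u$. By Step 2, any two points in the support of $(a,c,d)$ can be joined within the support by changing one coordinate at a time. For $y\in\{a_1,a_2,c,d\}$, the set $Acd\setminus\{y\}$ is a context for the link between $y$ and $u$. Also $u\ci_P a_3a_4\mid a_1a_2cd$. So \eqref{eq:regular} gives a constant $\theta\in[0,\infty]$ such that, on the whole support,
\begin{equation}\label{eq:u}
\odds(u\mid a,c,d)=\theta\,h\,\eta^c\,\xi^d .
\end{equation}
Since $u$ is not constant, $0<\theta<\infty$.

\pstep{4}{There are four cells.}
There are two cells with $d=0$ and at least one with $d=1$. Suppose that $m=3$. Choose $a$ compatible with the cell in which $d=1$. By Steps 2 and 3, $(a,u=0)$ is compatible with all three cells. Since $\dim\mathcal B=1$, Steps 2 and 3 also apply to the other half of the graph, and give a value $(b,w=0)$ compatible with all three cells.

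From $Au\ci_P Bw\mid cd$, the value $(a,b,u=0,w=0)$ is compatible with all three cells. But $c\ci_P d\mid ABuw$, so the conditional support of $(c,d)$ is a product set and cannot have three elements. Thus $m=4$.

\pstep{5}{The value $d=1$ is full.}
Write $o_\delta(a)=\odds(c\mid a,d=\delta)$. By \eqref{eq:line} and Step 2, $o_0(a)$ is a non-constant ratio of two affine functions of $\lambda_a$, both positive on $[0,1]$. It is therefore strictly monotone in $\lambda_a$.

Consider the values $(0,0,0,0)$, $(0,0,1,0)$ and $(0,0,1,1)$ of $a$. By \eqref{eq:slice}, $o_0$ increases strictly along this sequence, so $\lambda_a$ is strictly monotone along it. The probability $p(d=1\mid a)$ is an affine function of $\lambda_a$ that is non-negative on $[0,1]$ and not identically zero. It can vanish only at one endpoint of the interval. So two consecutive members of the sequence are compatible with $d=1$.

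If $d=1$ were not full, then by Steps 2 and 4 the odds $o_1$ would have the same finite positive value at both members. This contradicts \eqref{eq:tilt}.

\pstep{6}{The contradiction.}
Now \eqref{eq:slice} holds for both values of $d$, and the tables $t_\delta$ are positive by Steps 3 and 4. By \eqref{eq:u}, $t_\delta(1,c)=\theta\eta^c\xi^\delta\,t_\delta(0,c)$. Summing \eqref{eq:slice} over $u$ gives
\[
o_\delta(a)=\tau_\delta\,s\,\frac{1+\theta\eta\xi^\delta h}{1+\theta\xi^\delta h}
\]
for positive constants $\tau_0,\tau_1$. Hence $o_1(a)=\gamma(h)\,o_0(a)$, where
\[
\gamma(h)=\frac{\tau_1}{\tau_0}\cdot\frac{(1+\theta\eta\xi h)(1+\theta h)}{(1+\theta\xi h)(1+\theta\eta h)}>0 .
\]

By \eqref{eq:line}, both $o_0$ and $o_1$ are linear fractional functions of $\lambda_a$, and the first is invertible. So there are constants $\alpha,\beta,\alpha',\beta'$ with $(\alpha,\beta)\ne(0,0)$ such that $o_1(\alpha o_0+\beta)=\alpha'o_0+\beta'$ for every $a$. Fix $h$ and vary $s$. The equation
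\[
\gamma(h)\,x\,(\alpha x+\beta)=\alpha'x+\beta'
\]
then holds for three distinct values of $x$, and so it holds identically. Thus $\alpha=0$, $\beta\ne0$ and $\gamma(h)=\alpha'/\beta$.

It follows that $\gamma$ takes the same value at three distinct values of $h$. So for some constant $g$ the two quadratic polynomials
\[
(1+\theta\eta\xi h)(1+\theta h)\qquad\text{and}\qquad g\,(1+\theta\xi h)(1+\theta\eta h)
\]
in $h$ are equal. Their constant terms give $g=1$. Their linear terms then give $\eta\xi+1=\xi+\eta$, that is, $(\eta-1)(\xi-1)=0$. This contradicts (ii).
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:main} and~\ref{thm:adjacent}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that a binary distribution $P$ is perfect with respect to $L_2$. No variable is constant, because every vertex has a neighbor. Every link is regular by Lemma~\ref{lem:link}. The links $a_3\Rightarrow c$ and $b_3\Rightarrow d$ give $c\nci_P A\mid d$ and $d\nci_P B\mid c$. This contradicts Lemma~\ref{lem:core}.
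\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adjacent}]
Consider a link of $L_1$ with ends $y,z$ and relay $r$, and let $K_\alpha=p(r=\alpha\mid y,z)$. For every context $Z$, the table $T\circ K_\alpha$ with $T=p(y,z,x_Z)$ is singular. All these tables are positive. Hence $T^+=\rho T^-$ in every context, where $\rho=K_0^-/K_0^+=K_1^-/K_1^+$.

Suppose that $\rho\ne1$ for every link. Then all links are regular. By \eqref{eq:regular} and positivity, $c\nci_P a_3\mid a_1a_2a_4d$, and hence $c\nci_P A\mid d$. Similarly $d\nci_P B\mid c$. This contradicts Lemma~\ref{lem:core}.

So $\rho=1$ for some link. Write $k_{yz}$ for the entries of its table $K_1$. Since both $K_1$ and $1-K_1$ are singular,
\[
k_{00}k_{11}=k_{01}k_{10}\qquad\text{and}\qquad k_{00}+k_{11}=k_{01}+k_{10}.
\]
Thus $(k_{00},k_{11})$ equals $(k_{01},k_{10})$ or $(k_{10},k_{01})$. In the first case $r\ci_P z\mid y$, and in the second $r\ci_P y\mid z$.
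\end{proof}

\section{Proofs related to the acyclic representation}

\begin{proof}[Proof of Theorem~\ref{thm:lift}]
We first show that $\widetilde G$ is acyclic. Rank $V^1$ first and $V^2$ second. Then take the strong components in an order in which all directed edges between them point forwards. For each strong component $K$, rank the vertices of $K^3$ by decreasing $\ell$, with equal values tied, and then give all of $K^4$ the next rank. The function $\ell$ is constant on components, so undirected edges join vertices of equal rank. Every directed edge increases the rank. Hence $\widetilde G$ is acyclic.

Let $S=Cij$ and $A=\Ant(S)$ in $G$, and write $\widetilde M$ for moral graphs of $\widetilde G$.

For the forward direction, assume that $i\ci_G j\mid C$. The set $\widetilde A$ is anterior in $\widetilde G$. Under the projection $v^t\mapsto v$, each edge of $\widetilde G$ maps to a single vertex or to a pair of adjacent vertices of $G$. The districts of $\widetilde A$ are of four kinds:
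\begin{itemize}
\item single vertices $v^1$, for which $Q$ is empty;
\item sets $D^2$ with $D$ a district of $A$, for which $Q$ projects to $Q(D)$;
\item sets $U^3$ with $U$ a component in $A$, for which $Q$ projects to $\pa(U)$;
\item sets $K^4$ with $K$ a strong component in $A$, for which $Q=\{o_K^3\}$.
\end{itemize}
By \eqref{eq:moral}, every edge of $\widetilde M(\widetilde A)$ therefore projects to a vertex or an edge of $M(A)$. Since $C$ separates $i$ from $j$ in $M(A)$, the set $\widetilde C$ separates the copies of $i$ from the copies of $j$ in $\widetilde M(\widetilde A)$, and hence in $\widetilde G$.

For the backward direction, assume that $i\nci_G j\mid C$, and let $W$ be the anterior set of $\widetilde S$ in $\widetilde G$. Let $K$ be a strong component. If $W$ meets $K^4$, then it contains $K^4$, which is a single component, and so it contains $o_K^3$. It then contains $K^3$, because $\ell$ decreases at each directed edge of an anterior walk that attains $\ell(v)$. It then contains $u^4$ for every edge $u\to v$ that enters $K$. Starting from the strong components that meet $S$, we conclude that $A^3\subseteq W$.

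Call $u$ a \emph{tail} if $u\to v$ for some $v\in A$. For a tail $u$, the walk $u^1\to v^3\leftarrow u^2$ shows that $u^1$ and $u^2$ belong to $W$ and are adjacent in $\widetilde M(W)$. Every component in $A$ meets $S$ or contains a tail, so $A^2\subseteq W$.

A collider walk in $A$ gives a collider walk in $W$: use the first copy of the tail of each directed edge, and the second copy everywhere else. So each edge of $M(A)$ lifts to an edge of $\widetilde M(W)$, and a first copy occurs in the lift only if its vertex is a tail. By Proposition~\ref{prop:moral}, $M(A)$ has a path from $i$ to $j$ that avoids $C$. Lift its edges, and join consecutive lifts by an edge between $u^1$ and $u^2$ where necessary. This gives a path in $\widetilde M(W)$ from a copy $i'$ of $i$ to a copy $j'$ of $j$, with no internal vertex in $\widetilde S$.

By Proposition~\ref{prop:moral}, $i'\nci_{\widetilde G}j'\mid\widetilde S\setminus\{i',j'\}$. By weak union, $\widetilde{\{i\}}\nci_{\widetilde G}\widetilde{\{j\}}\mid\widetilde C$.
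\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sixteen}]
By Theorems~\ref{thm:binary} and~\ref{thm:lift}, $\widetilde G$ has a strictly positive perfect binary distribution. For each $v\in V$, combine the variables at $v^1,\dots,v^4$ into one variable with sixteen states. In the resulting distribution $P$, the statement $i\ci_P j\mid C$ holds exactly when $\widetilde{\{i\}}\ci_{\widetilde G}\widetilde{\{j\}}\mid\widetilde C$, and hence exactly when $i\ci_G j\mid C$. So $P$ is perfect with respect to $G$. The lower bound is Theorem~\ref{thm:main}.
\end{proof}

\end{document}
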